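# The Price of Correlation in Distributed Learning under Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several agents repeatedly play an unknown finite game driven by i.i.d. disturbances. Each sees only its own payoff, which lies in a known finite set. They seek the action profile that maximises a given Lipschitz criterion of the joint payoff distribution, such as the average welfare or its conditional value at risk. We show that they succeed whenever the *joint* payoff distribution of every proper coalition depends on the action of some outsider. This is weaker than interdependence, since an agent may influence nothing but a correlation. If the influences have size $\gamma$ and are nested to depth $d$, a rule that knows neither parameter has regret $O(\gamma^{-2d/3}T^{2/3})$ over $T$ rounds. For criteria determined by the marginal distributions, the regret falls to $\tilde O(\sqrt T+\gamma^{-2d})$. We prove that the second rate is optimal up to logarithms, and that the first is optimal up to a constant for all non-marginal criteria. The lower bounds are capped at $T$. They assume that the criterion is sensitive to every agent, that $\gamma$ is small, and that there are at least $2^{d+1}-2$ agents, each with four or more actions.

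## 1 Introduction

A disturbance acting on a large system usually reaches many components at once. Their payoffs are then dependent random variables, and the performance of the system may hinge on this dependence. On a freeway, for instance, two metering policies can give each ramp the same distribution of delays, while only one of them makes all the ramps congest on the same day. An operator concerned with reliability will not regard these policies as equal. Yet no ramp can tell them apart from its own measurements.

Payoff-based learning aims to optimise such systems without a model or a communication network. Marden, Young and Pao [2] gave a rule that maximises the welfare, that is, the sum of the payoffs, in deterministic interdependent games. Ramesh, Schmitt and Lygeros [1] introduced i.i.d. disturbances from a finite set. Their rule targets the welfare under the most favourable disturbance. It needs the size $\rho$ of the payoff fluctuations, and influences between agents that exceed $\rho$. They left the optimisation of the average welfare open. Behind this lies a broader question: which criteria can be learnt under disturbances, in which games, and at what cost?

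We answer this question for Lipschitz criteria and payoffs in a known finite set. There are three findings. Their negative parts need the conditions on the criterion and on the numbers of agents and actions stated in Theorem 4.1.

* **Criteria fall into two classes.** Those determined by the marginal payoff distributions have regret $\tilde\Theta(\sqrt T)$. All others have regret $\Theta(T^{2/3})$, although a central observer achieves $\tilde O(\sqrt T)$ for them too. For evenly spaced payoffs, the only functionals of the welfare distribution in the first class are functions of its mean.
* **Disturbances make interdependence unnecessary.** It suffices that every proper coalition can detect some outsider by pooling its payoffs. If even one coalition is exempted from this requirement, learning can be impossible.
* **Each layer of pooling multiplies the cost.** With influences of size $\gamma$ nested to depth $d$, the worst-case regret is governed by $\gamma^{-2d}$. Our rules adapt to $\gamma$ and $d$.

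Earlier work relaxed interdependence by adding explicit messages [3], and regret bounds for such schemes have recently been obtained [4, 5]. Without messages, the expected sum of noisy payoffs has been optimised in multi-player bandits [6, 7, 8]. We borrow the idea of signalling through payoffs from that literature, and our upper bound for marginal criteria at depth one is close to it. Risk and fairness criteria have been studied for a central learner [9, 10]. The exponent $2/3$ is familiar from partial monitoring, where observations are costly [11]. Here every payoff is observed for free, and the cost lies in bringing the observations together.

The closest technical work is that of Hadar, Liu, Polyanskiy and Shayevitz [12], which builds on [13, 14]. They showed that two parties need order $\varepsilon^{-2}$ bits to estimate a fixed correlation to accuracy $\varepsilon$. We extend their method to correlations that a third agent selects online, with feedback, and obtain an inequality that can be iterated along a tree. Multiplying information losses across layers is an idea from the study of noisy circuits [15].

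Section 2 sets up the problem and Section 3 collects the tools. Section 4 contains the main result, Section 5 gives examples and Section 6 concludes. The lemmas are proved in the appendices.

## 2 Problem Formulation

The agents $N=\{1,\dots,n\}$, $n\ge2$, have finite action sets $\mathcal A_i$, with product $\mathcal A$. The disturbances $w_t$ are i.i.d. and fully supported on a finite set $\mathbb W$. In round $t$, agent $i$ receives $u_{i,t}=\mathcal U_i(a_t,w_t)$. Payoffs lie in a finite set $\mathbb X\subset[0,1)$ with least element $x_-$ and greatest element $x_+>x_-$. The welfare is $\mathcal W=\sum_iu_i$.

Write $P_a\in\Delta(\mathbb X^n)$ for the law of the payoff vector at the profile $a$. Every family $(P_a)_{a\in\mathcal A}$ arises from a game: let the disturbance list one independent sample from each $P_a$. We therefore identify a game $G$ with this family.

A *criterion* is a Lipschitz function $\Phi:\Delta(\mathbb X^n)\to\mathbb R$. The *loss* of a profile $a$ is $\max_{a'}\Phi(P_{a'})-\Phi(P_a)$. The *regret* is the expected sum of the losses of $a_1,\dots,a_T$.

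Under a *rule*, each agent chooses its action from its own past actions and payoffs, using private randomness. It knows its index, the round number, $n$, $\mathcal A$, $\mathbb X$, $\Phi$ and $T$. It knows nothing about the utility functions, the set $\mathbb W$ or the law of the disturbance. Throughout, $c$ and $C$ denote positive constants that depend only on $n,\mathcal A,\mathbb X,\Phi$ and may change from line to line.

For $J\subseteq N$, let $\Lambda_JP$ be the law obtained from $P$ by replacing the payoffs of the agents in $J$ with $x_-$.

**Definition 2.1.** A criterion is *marginal* if $\Phi(P)$ depends only on the $n$ one-agent marginals of $P$. It is *Paretian* if it is not constant and $\Phi(\Lambda_JP)<\Phi(P)$ whenever $J\neq\emptyset$, $P$ is fully supported and $\Phi(P)>\min\Phi$.

The Paretian property says that every agent's payoff counts. It is used only in the lower bounds.

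**Definition 2.2.** An agent $j\notin S$ *$\gamma$-influences* the coalition $S$ if there are profiles $a,a'$ differing only in the action of $j$, and an event $E$ determined by the payoffs of $S$, such that
$$P_{a'}(E)-P_a(E)\ge\gamma .$$
A game is *jointly interdependent* if, for some $\gamma>0$, every nonempty proper coalition is $\gamma$-influenced by some outsider.

To use such an influence, one agent must first collect the payoffs of $S$. The next definition counts how often this has to be nested.

**Definition 2.3.** Put $H_0^\gamma(i)=\{i\}$. For $r\ge1$, let $\Gamma_r^\gamma$ be the directed graph on $N$ with an edge $j\to k$ whenever $j$ belongs to, or $\gamma$-influences, $H_{r-1}^\gamma(k)$. Let $H_r^\gamma(i)$ be the set of agents from which $i$ can be reached in $\Gamma^\gamma_r$. The class $\mathcal G(\gamma,d)$ of games with *margin* $\gamma$ and *depth* at most $d$ consists of those with $H_d^\gamma(i)=N$ for all $i$.

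We write $R_T(\gamma,d)$ for the infimum over rules of the supremum of the regret over $\mathcal G(\gamma,d)$.

**Remark 2.1.** In a jointly interdependent game, $H_r^\gamma(i)$ grows at every step until it equals $N$. Hence the game lies in $\mathcal G(\gamma,n-1)$ for some $\gamma>0$.

The interdependent games of [1] have depth one. There, every nonempty proper coalition $J$ can give some $i\notin J$ a payoff that was impossible before $J$ deviated. Changing one action at a time shows that some $j\in J$ influences $\{i\}$. So $\Gamma_1^\gamma$ is strongly connected for small $\gamma$.

## 3 Preliminaries

We use three standard facts.

* *Hoeffding's inequality.* A sum of $h$ independent variables in $[-1,1]$ falls at least $h\delta$ below its mean with probability at most $e^{-h\delta^2/2}$.
* *The Gilbert–Varshamov bound.* If $m\ge6L$, there are $2^L$ binary words of length $m$ at pairwise Hamming distance at least $m/4$.
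* *Pinsker's inequality.* The total variation distance between $P$ and $Q$ is at most $\sqrt{\mathrm{KL}(P\|Q)/2}$.

For the law $\nu$ of a pair $(Y,Y')$, let $\nu_1,\nu_2$ be its marginals and $I(\nu)$ the mutual information between $Y$ and $Y'$. If $\nu^0$ is a product law, then
$$\mathrm{KL}(\nu\|\nu^0)=I(\nu)+\mathrm{KL}(\nu_1\|\nu_1^0)+\mathrm{KL}(\nu_2\|\nu_2^0).\tag{1}$$
For $s\in[-\frac12,\frac12]^m$, define a law on pairs of strings in $\{\pm1\}^m$ by
$$\mu_s(y,y')=\prod_{t=1}^m\frac{1+s_ty_ty'_t}{4}.$$

**Lemma 3.1.** *Let $|s_t|\le\kappa\le\frac12$ for all $t$. Let $\nu(y,y')=f(y)g(y')\mu_s(y,y')$ be a probability law, with $f,g>0$. Then, for an absolute constant $C_0$,*
$$I(\mu_s)-I(\nu)\le C_0\,\kappa^2\,\mathrm{KL}(\nu\|\mu_s).$$

This is a form of the symmetric strong data processing inequality of [12, 13]. We need it for a single pair $f,g$ and unequal correlations, because $s$ will depend on the history of play. Appendix B gives a proof adapted from the tensorisation argument in [12].

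## 4 Learning Optimal Action Profiles

We state the result, then describe the learning rules and the games that show them to be optimal.

### 4.1 Main Result

**Theorem 4.1.** *Let $\Phi$ be a criterion and $T\ge2$. For $0<\gamma\le1$ and $1\le d<n$, put $K=\gamma^{-2d}$.*

*i. There is a rule, independent of $\gamma$ and $d$, whose regret in every game of $\mathcal G(\gamma,d)$ is at most*
$$C\,K^{1/3}T^{2/3}.$$
*If $\Phi$ is marginal, there is such a rule with regret at most $C(\sqrt{T\log T}+K\log^2T)$.*

*ii. Suppose that $\Phi$ is Paretian, every agent has at least four actions, and $n\ge2^{d+1}-2$. There is $\gamma_*>0$, depending only on $n,\mathbb X,\Phi$, such that for $\gamma\le\gamma_*$,*
$$R_T(\gamma,d)\ge c\min\{T,\ \sqrt T+K\}.$$
*If moreover $\Phi$ is not marginal, then*
$$R_T(\gamma,d)\ge c\min\{T,\ K^{1/3}T^{2/3}\}.$$

*iii. Suppose that $\Phi$ is Paretian and every agent has at least four actions. For each nonempty proper coalition $S$, there are two games that meet the requirement of joint interdependence for all coalitions except $S$, such that every rule has regret at least $cT$ in one of them.*

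The regret never exceeds $CT$. For non-marginal criteria, statements i and ii therefore determine the minimax regret up to a constant, uniformly in $T$ and $\gamma\le\gamma_*$. For $d=1$ they apply to every $n\ge2$.

**Corollary 4.2.** *Fix $\gamma$ and $d$, and assume the conditions of Theorem 4.1(ii). Then $R_T(\gamma,d)$ is $\tilde\Theta(\sqrt T)$ if $\Phi$ is marginal, and $\Theta(T^{2/3})$ otherwise. In particular:*

*i. If $\Phi(P)=\mathbb E_P\,g(u)$, the square-root rate holds exactly when $g(u)=\sum_ig_i(u_i)$ for some functions $g_i$.*

*ii. If $\mathbb X$ is evenly spaced and $\Phi(P)$ depends only on the law of $\mathcal W$, the square-root rate holds exactly when $\Phi(P)$ is a function of $\mathbb E_P\mathcal W$.*

### 4.2 Signalling through Correlations

The basic procedure, $\mathrm{Exchange}(\gamma,r,L)$, spreads one $L$-bit string from each agent. Every agent keeps a table with $n$ entries, initially blank except for its own string. A table takes $n(L+1)$ bits.

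For $r=0$ the procedure does nothing. For $r\ge1$, put $m=\lceil C_1L\gamma^{-2}\rceil$, where $C_1$ is a large constant. Assign to each possible table a binary codeword of length $m$, with pairwise distances at least $m/4$. The agents repeat the following *pass* $n-1$ times.

1. **Send.** For each ordered pair $(a,a')$ of profiles that differ in the action of a single agent $j$, they play four blocks of $m$ rounds. Block 1 uses $a$ and block 2 uses $a'$. In block 3, agent $j$ spells out the codeword of its table, using $a_j$ for 0 and $a'_j$ for 1. In block 4 it spells out the complementary word. The others play $a_{-j}$ throughout.
2. **Pool.** They call $\mathrm{Exchange}(\gamma,r-1,L')$. Each agent's string consists of its table and the payoffs it received in step 1, so $L\le L'\le Cm$. Each agent $k$ obtains these data from some coalition $S$, and merges the tables of $S$ into its own.
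3. **Decode.** For each pair $(a,a')$, agent $k$ looks for an event $E$, determined by the payoffs of $S$, whose frequency in block 2 exceeds its frequency in block 1 by more than $\gamma/2$. If it finds one, let $V_t$ be the indicator of $E$ in round $t$ of block 3, minus its indicator in round $t$ of block 4. The agent selects the codeword $e$ that maximises $\sum_te_tV_t$, and merges the corresponding table.

**Lemma 4.3.** *Let $r<n$. The procedure $\mathrm{Exchange}(\gamma,r,L)$ lasts a predetermined number of rounds, at most $CL\gamma^{-2r}$. In any game and after any history, with probability at least $1-Ce^{-L}$, each agent $i$ ends with a table whose non-blank entries are correct and belong to a coalition $S_i$ with*
$$H_r^\gamma(i)\subseteq S_i\subseteq H_r^{\gamma/4}(i).$$

The second inclusion lets the agents find suitable parameters by trial, and stop searching in the same round. The procedure Calibrate runs through stages $(l,r)$, with $l\ge0$ and $1\le r<n$, in a fixed order of nondecreasing *cost* $16^{lr}$. Stage $(l,r)$ makes two calls to $\mathrm{Exchange}(4^{-l},r,L)$, where $L=\max\{1,\lceil\log(T/16^{lr})\rceil\}$.

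1. In the first call, each agent reports whether it became *sure* in stage $(l-1,r)$. For $l=0$ the report is negative. An agent that sends or receives a positive report stops after this call, with output $(\hat\gamma,\hat d)=(4^{-l},r)$.
2. In the second call, each agent reports whether its table was full after the first call. An agent that obtains $n$ positive reports becomes sure.

**Lemma 4.4.** *Let $G\in\mathcal G(\gamma,d)$ and $K\le T$. With probability at least $1-CK/T$, all agents stop together, within $CK(1+\log(T/K))$ rounds, with a common output that satisfies $G\in\mathcal G(\hat\gamma,\hat d)$ and $\hat K:=\hat\gamma^{-2\hat d}\le CK$.*

### 4.3 Hard Games and Trees

A *swap* is a signed measure
$$D=\sum_{y,y'\in\{\pm1\}}yy'\,\delta_{v^{y,y'}},\tag{2}$$
where the four vectors $v^{y,y'}\in\mathbb X^n$ have the following form. One coordinate depends only on $y$, a second depends only on $y'$, and the rest are constant. Adding a multiple of a swap to a law leaves its marginals unchanged.

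**Lemma 4.5.** *If $\Phi$ is not marginal, there are a fully supported law $P_0$ and a swap $D$ such that $t\mapsto\Phi(P_0+tD)$ has a positive derivative at $0$. If $\Phi$ is merely non-constant, the same holds with $D=\delta_v-\delta_{v'}$ for some $v,v'\in\mathbb X^n$.*

In both cases $\Phi(P_0)>\min\Phi$.

Assume now the conditions of Theorem 4.1(ii). Arrange $2^{d+1}-2$ agents in two complete binary trees with $d$ levels each, rooted at agents 1 and 2. Any remaining agents are isolated, and count as leaves. Map each action set onto $\{0,1\}\times\{\pm1\}$, and write $(\sigma_i,b_i)$ for the image of $a_i$. Agent $i$ *signals* when $\sigma_i=1$.

We build games $G_\theta$, for $\theta=\pm1$, from a fully supported $P_0$ with $\Phi(P_0)>\min\Phi$, four vectors $v^{y,y'}$, and a number $\varepsilon\in[0,\frac12]$. Put $\alpha=\min_uP_0(u)/(n+1)$ and $\kappa=2\gamma/\alpha$, with $\gamma_*\le\alpha/4$. Each round independently receives a type. Every type in $N\cup\{*\}$ has probability $\alpha$, and the remaining rounds are ordinary. Provisional payoffs are drawn as follows, where $x_{\pm1}$ means $x_\pm$.

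| Type | Random signs | Provisional payoffs |
|---|---|---|
| leaf $j$ | $Z$ with mean $\kappa\sigma_j$ | $x_Z$ to every agent |
| $j$ with children $k,k'$ | $(Y,Y')\sim\mu_{\kappa\sigma_j}$ | $x_Y$ to $k$, $x_{Y'}$ to $k'$, $x_-$ to the rest |
| $*$ | $(Y,Y')\sim\mu_{\theta\varepsilon}$ | the vector $v^{b_1Y,\,Y'}$ |
| ordinary | none | a vector drawn from $P'$ |

The law $P'$ is chosen so that the mixture equals $P_0$ when nobody signals and $\varepsilon=0$. The choice of $\alpha$ makes this possible.

Finally, every signalling agent is *penalised*: its payoff is replaced by $x_-$, independently, with probability $q$. By continuity and the Paretian property, we can fix $q<1$ such that penalising any nonempty set of agents strictly lowers $\Phi(P_0)$.

We use three versions. Each has a *decision* bit, whose correct value is $\theta$.

* **Version A**, for non-marginal $\Phi$. Take $P_0$ and the vectors of the swap from Lemma 4.5. Number the agents so that $y$ determines coordinate 1 and $y'$ determines coordinate 2. The decision is $b_1$.
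* **Version B.** Take any admissible $P_0$, four equal vectors and $\varepsilon=0$. Agent 1 is penalised when it signals or when $b_2\ne\theta$. The decision is $b_2$.
* **Version C.** Take $P_0,v,v'$ from the second part of Lemma 4.5. Let $v^{y,y'}$ be $v$ if $y=y'$, and $v'$ otherwise. The decision is $b_1$.

**Lemma 4.6.** *These games lie in $\mathcal G(\gamma,d)$. If $\gamma$ and $\varepsilon$ are below a small constant, every profile at which some agent signals has loss at least $c$. A profile with the wrong decision has loss at least $c\varepsilon$ in versions A and C, and at least $c$ in version B.*

The central estimate says that each level of the trees loses a factor of order $\gamma^2$ in information, whatever the agents do.

**Lemma 4.7.** *Let $\gamma,\varepsilon$ be as in Lemma 4.6. Fix a rule, and let $R$ be the larger of its regrets in $G_{+1}$ and $G_{-1}$. Let $\tau$ be the total variation distance between the laws of the decision sequence in the two games. Then*
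$$\tau^2\le C\varepsilon^2R/K\ \text{ in version A},\qquad \tau^2\le CR/K\ \text{ in version B},\qquad \tau^2\le C\varepsilon^2T\ \text{ in version C}.$$

### 4.4 Proof of the Main Result

**Proof of Theorem 4.1.**

*Statement i.* The bounds are trivial if $K>T$, so let $K\le T$. Both rules begin with Calibrate, break ties in a common fixed order, and are cut off at round $T$. By Lemma 4.4, calibration and its possible failure contribute at most $CK(1+\log(T/K))$ to the regret. This is within both claimed bounds. After a successful calibration, every agent can send $L$ bits to all the others in $CL\hat K$ rounds, with failure probability at most $Ce^{-L}$.

For general $\Phi$, the agents play every profile $M=\lceil(T/\hat K)^{2/3}\rceil$ times and exchange all these payoffs, with $M\le L\le CM$. They compute the same empirical joint laws $\hat P_a$, and thereafter play a maximiser of $\Phi(\hat P_a)$. Since $\mathbb E\|\hat P_a-P_a\|_1\le(|\mathbb X|^n/M)^{1/2}$, this maximiser has expected loss at most $CM^{-1/2}$. The additional regret is at most
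$$C\big(M\hat K+Te^{-M}+TM^{-1/2}\big)\le C\big(\hat K+\hat K^{1/3}T^{2/3}\big)\le CK^{1/3}T^{2/3}.$$

For marginal $\Phi$, they use phased elimination, as in [17]. In phase $l\ge1$, each surviving profile is played $4^l$ times. The agents then exchange their own payoff counts, with $L=\lceil C\log T\rceil$. They estimate $\Phi(P_a)$ by applying $\Phi$ to the product of the empirical marginals.

There are $O(\log T)$ phases. With probability at least $1-C/T$, all exchanges succeed and all estimates in each phase $l$ have error at most $\eta_l=C2^{-l}\sqrt{\log T}$. The agents discard every profile whose estimate is more than $2\eta_l$ below the best one. An optimal profile then always survives, and the profiles tested in phase $l+1$ have loss at most $4\eta_l$. Testing costs at most $C+C\sum_{4^l\le T}4^l\eta_l\le C\sqrt{T\log T}$. The exchanges cost at most $CK\log^2T$.

*Statement ii.* Let $\lambda$ be the lower bound on the loss of a wrong decision from Lemma 4.6. In each round, the probabilities of a wrong decision in the two games sum to at least $1-\tau$. Hence
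$$2R\ge\lambda T(1-\tau).$$
So either $R\ge\lambda T/4$ or $\tau\ge\frac12$. We apply Lemma 4.7 to each version.

In version C, take $\varepsilon=c/\sqrt T$ so small that $\tau<\frac12$. This gives $R\ge c\sqrt T$. Version B gives $R\ge c\min\{T,K\}$. Together these prove the first bound. Version A gives
$$R\ge c\min\{\varepsilon T,\ K/\varepsilon^2\}.$$
Taking $\varepsilon=c\min\{1,(K/T)^{1/3}\}$ proves the second bound.

*Statement iii.* Choose $i\in S$, $k\notin S$, and a fully supported $P_0$ with $\Phi(P_0)>\min\Phi$. For $j\in S$, let $v_j=(x_+,\dots,x_+)$. For $j\notin S$, let $v_j$ equal $x_-$ on $S$ and $x_+$ elsewhere. With $(\sigma_j,b_j)$ as above and a small constant $\eta>0$, put
$$Q_a=P_0+\eta\sum_j\sigma_j\big(\delta_{v_j}-\delta_{(x_-,\dots,x_-)}\big).$$
In the game indexed by $\theta=\pm1$, let $P_a=Q_a$ if $b_i=\theta$, and $P_a=\Lambda_{\{k\}}Q_a$ otherwise.

A proper coalition that meets $N\setminus S$ is influenced by every outsider. A nonempty proper subset of $S$ is influenced by the other members of $S$. On the other hand, the payoff law of $S$ depends only on the actions of $S$, and not on $\theta$. So the play of $S$ has the same law in both games. For small $\eta$, every profile with $b_i\ne\theta$ has loss at least $c$. The two regrets therefore sum to at least $cT$. ∎

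**Proof of Corollary 4.2.** The two rates follow from Theorem 4.1.

The signed measures with zero marginals form the orthogonal complement of the additive functions $\sum_ig_i(u_i)$. So $\mathbb E_Pg$ is marginal exactly when $g$ is additive, a classical observation [16]. This proves statement i.

For statement ii, functions of $\mathbb E_P\mathcal W$ are clearly marginal. Conversely, write $\Phi(P)=\varphi(\text{law of }\mathcal W)$, and suppose that $\varphi$ differs at two laws with the same mean. The possible welfare values $z_0<\dots<z_m$ are evenly spaced. Hence the measures $\delta_{z_l}-2\delta_{z_{l+1}}+\delta_{z_{l+2}}$ span the signed measures with zero mass and zero mean. By the path argument in the proof of Lemma 4.5, $\varphi$ has a nonzero derivative in one of these directions at some fully supported law.

That law is the image of a fully supported $P$. The direction is the image of a swap: start from a vector with sum $z_l$ and $u_1,u_2<x_+$, and raise $u_1$ and $u_2$ by one step, separately and together. Thus $\Phi$ varies along a swap, and is not marginal. ∎

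**Remark 4.1.** A central observer can run the elimination scheme with empirical joint laws and obtain regret $O(\sqrt{T\log T})$ for every criterion. The exponent $2/3$ is therefore due to decentralisation.

It is not caused by our weaker form of interdependence either. In version A with $d=1$, changing $\sigma_j$ changes the expected payoff of every other agent at every profile, because $q<1$. The expected game is thus interdependent in the sense of [2]. We do not claim the lower bounds under the stronger condition of [1].

## 5 Examples

The first example illustrates depth, and the second the two classes of criteria.

**Example 1.** Three agents choose $\sigma_i\in\{0,1\}$ and receive $x_{y_i}$, where the signs $y\in\{\pm1\}^3$ have law
$$\tfrac18\Big(1+\kappa\big[\sigma_1(y_2+y_3)+\sigma_2(y_1+y_3)+\sigma_3y_1y_2\big]\Big),\qquad 0<\kappa<\tfrac15 .$$
Agent 3 has no effect on the payoff distribution of agent 1 or of agent 2, so the game is not interdependent. It does change the probability of $y_1=y_2$ by $\kappa/2$, and the game lies in $\mathcal G(\kappa/2,2)$. To read a message from agent 3, agent 1 first obtains the payoffs of agent 2 and compares them with its own. Agent 3 can thus be heard through the disturbance alone.

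**Example 2.** In the ramp coordination problem of [1], let $u_i$ be a quantised performance measure of ramp $i$ on a given day. Under the conditions of Corollary 4.2, the minimax rates over the class of games are as follows.

| Objective | Criterion | Regret |
|---|---|---|
| Average welfare | $\mathbb E\,\mathcal W$ | $\tilde\Theta(\sqrt T)$ |
| Fairness on average | $\min_i\mathbb E\,u_i$ | $\tilde\Theta(\sqrt T)$ |
| Fairness on each day | $\mathbb E\min_iu_i$ | $\Theta(T^{2/3})$ |
| Risk-sensitive welfare | $-\log\mathbb E\,e^{-\mathcal W}$ | $\Theta(T^{2/3})$ |
| Conditional value at risk | mean of $\mathcal W$ over its lowest fraction $\beta\in(0,1)$ | $\Theta(T^{2/3})$ |

All five criteria are Lipschitz, and the first four are evidently Paretian. For the last, $\Phi(P)>\min\Phi$ means that the least welfare value has probability below $\beta$. If $P$ is fully supported, $\Lambda_J$ increases that probability and never raises $\mathcal W$, so it strictly lowers $\Phi$.

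To see that the last three are not marginal, let $u_1$ and $u_2$ each be uniform on $\{x_-,x_+\}$, and let all other payoffs be $x_+$. Each of the three criteria distinguishes the law with $u_1=u_2$ from the law with $u_1\ne u_2$.

## 6 Conclusions

Correlation between payoffs plays two roles in distributed learning. As part of the objective, it raises the worst-case regret from about $\sqrt T$ to $T^{2/3}$. As a medium for signalling, it permits learning without interdependence, and each layer multiplies the cost of a bit by order $\gamma^{-2}$. Both lower bounds come from one inequality.

We have assumed a known finite payoff set and a common clock, and have not optimised the dependence on the numbers of agents and actions. The lower bound for depth $d$ uses $2^{d+1}-2$ agents. Whether a number of agents linear in $d$ suffices remains open.

## References

[1] C. Ramesh, M. Schmitt and J. Lygeros, "Distributed learning in the presence of disturbances," arXiv:1603.09258, 2016.

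[2] J. R. Marden, H. P. Young and L. Y. Pao, "Achieving Pareto optimality through distributed learning," *SIAM J. Control Optim.*, vol. 52, 2014.

[3] A. Menon and J. S. Baras, "A distributed learning algorithm with bit-valued communications for multi-agent welfare optimization," *IEEE CDC*, 2013.

[4] S. T. Kiremitci, A. S. Donmez and M. O. Sayin, "Decentralized optimal equilibrium learning in stochastic games via single-bit feedback," arXiv:2602.12830, 2026.

[5] S. T. Kiremitci and M. O. Sayin, "Decentralized optimal equilibrium learning over dynamic networks," arXiv:2609.17601, 2026.

[6] I. Bistritz and A. Leshem, "Distributed multi-player bandits: a Game of Thrones approach," *NeurIPS*, 2018.

[7] E. Boursier and V. Perchet, "SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits," *NeurIPS*, 2019.

[8] A. Magesh and V. V. Veeravalli, "Decentralized heterogeneous multi-player multi-armed bandits with non-zero rewards on collisions," arXiv:1910.09089, 2019.

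[9] A. Cassel, S. Mannor and A. Zeevi, "A general approach to multi-armed bandits under risk criteria," *COLT*, 2018.

[10] M. Zhang, R. Deo-Campo Vuong and H. Luo, "No-regret learning for fair multi-agent social welfare optimization," arXiv:2405.20678, 2024.

[11] N. Cesa-Bianchi, G. Lugosi and G. Stoltz, "Regret minimization under partial monitoring," *Math. Oper. Res.*, vol. 31, 2006.

[12] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz, "Communication complexity of estimating correlations," *STOC*, 2019.

[13] J. Liu, P. Cuff and S. Verdú, "Secret key generation with limited interaction," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[14] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[15] W. S. Evans and L. J. Schulman, "Signal propagation and noisy circuits," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[16] P. C. Fishburn, "Independence in utility theory with whole product sets," *Oper. Res.*, vol. 13, 1965.

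[17] P. Auer and R. Ortner, "UCB revisited: improved regret bounds for the stochastic multi-armed bandit problem," *Period. Math. Hungar.*, vol. 61, 2010.

## Appendix A: Proof of Lemmas

**Proof of Lemma 4.3.** We use induction on $r$, the case $r=0$ being trivial. A pass lasts at most $Cm+CL'\gamma^{-2(r-1)}\le CL\gamma^{-2r}$ rounds, and its schedule does not depend on any observation.

Condition on the history before a pass, and fix a pair $(a,a')$. The codeword $e$ to be sent is now determined, so the payoff vectors in the four blocks are independent. For an event $E\subseteq\mathbb X^n$, put $\delta(E)=P_{a'}(E)-P_a(E)$. Consider two properties:

(a) In blocks 1 and 2, the frequency of every event is within $\gamma/8$ of its probability.

(b) For every event $E$ with $\delta(E)\ge\gamma/4$, the decoder based on $E$ returns $e$.

By Hoeffding's inequality, (a) fails with probability at most $Ce^{-m\gamma^2/128}$. For (b), note that $V_t$ has mean $(2e_t-1)\delta(E)$. For another codeword $e'$, the sum $\sum_t(e_t-e_t')V_t$ over the positions where the words differ has at least $m/4$ independent terms. Each lies in $[-1,1]$ and has mean $\delta(E)$. The sum is therefore nonpositive with probability at most $e^{-m\gamma^2/128}$.

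Take a union bound over pairs, events and the at most $2^{n(L+1)}$ codewords. For large $C_1$, both properties hold for all pairs with probability at least $1-Ce^{-L}$. The recursive call also succeeds with probability at least $1-Ce^{-L}$. Assume all this in every pass.

In step 2, agent $k$ obtains correct data from a coalition $S$ with $H_{r-1}^\gamma(k)\subseteq S\subseteq H_{r-1}^{\gamma/4}(k)$. By (a), any event selected in step 3 has $\delta(E)>\gamma/4$. By (b), the decoded table is correct. Its sender belongs to, or $(\gamma/4)$-influences, $H_{r-1}^{\gamma/4}(k)$. So tables move only along edges of $\Gamma_r^{\gamma/4}$, and without error.

Conversely, let $j\to k$ be an edge of $\Gamma_r^\gamma$. If $j\in H_{r-1}^\gamma(k)$, its table arrives in step 2. Otherwise, for some pair with sender $j$, an event determined by $S$ has $\delta(E)\ge\gamma$. Its empirical gap is at least $3\gamma/4$, so the table arrives in step 3. Thus every pass moves tables along all edges of $\Gamma_r^\gamma$. After $n-1$ passes, both inclusions hold. ∎

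**Proof of Lemma 4.4.** Suppose first that no call fails. If some agent becomes sure in stage $(l-1,r)$, then every table was full after the first call of that stage. The second inclusion of Lemma 4.3 gives $G\in\mathcal G(4^{-l},r)$. By the first inclusion, the first call of stage $(l,r)$, if it is reached, delivers a positive report to everyone. All agents then stop together with a valid output. If nobody becomes sure in stage $(l-1,r)$, nobody stops in stage $(l,r)$.

Let $l\ge0$ be least with $4^{-l}\le\gamma$. Unless the agents have already stopped, they all become sure in stage $(l,d)$. So they stop by stage $(l+1,d)$, whose cost is at most $256^dK\le CK$.

Costs are powers of 16, and each occurs fewer than $n$ times. A stage of cost $K'$ lasts at most $CK'(1+\max\{0,\log(T/K')\})$ rounds, and fails with probability at most $CK'/T$. Summing over the costs $K'\le CK$ gives the stated duration and failure probability. ∎

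**Proof of Lemma 4.5.** Suppose that a function $g$ on $\mathbb X^n$ is orthogonal to all swaps. Then the effect on $g$ of changing one coordinate does not depend on the other coordinates, so $g$ is additive. By duality, the swaps span the signed measures with zero marginals.

If $\Phi$ is not marginal, take $P,Q$ with equal marginals and $\Phi(P)\ne\Phi(Q)$. By mixing both with a little of the uniform law, we may assume that they are fully supported. Write $Q-P=\sum_l\beta_lD_l$ with swaps $D_l$. Travel from $P$ to $Q$ by repeating the steps $\beta_lD_l/M$, in order, $M$ times. For large $M$ this path stays among the fully supported laws.

On one of its segments, $\Phi$ is not constant. Being Lipschitz, $\Phi$ has a nonzero derivative at an interior point $P_0$ of that segment. The negative of a swap is a swap, so the derivative can be taken positive.

The second claim follows in the same way, since the measures $\delta_v-\delta_{v'}$ span the signed measures of zero mass. ∎

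**Proof of Lemma 4.6.** Start from a profile with the correct decision at which nobody signals, and let $j$ switch to $\sigma_j=1$. If $j$ is a leaf, the probability that any given other agent receives $x_+$ rises by $\alpha\kappa/2=\gamma$. If $j$ has children, the probability that they receive equal payoffs rises by $\gamma$. By induction, every $H_r^\gamma(i)$ with $r\ge1$ contains the isolated agents and the lowest $r$ levels of both trees. Hence $G_\theta\in\mathcal G(\gamma,d)$.

If nobody is penalised, the payoff law is $P_0+\frac14\alpha\varepsilon\theta b_1D$, with $D$ given by formula (2). In versions A and C, $\Phi$ has a positive derivative at $P_0$ in the direction $D$. For small $\varepsilon$, the correct decision therefore achieves at least $\Phi(P_0)$, and the wrong decision achieves at least $c\varepsilon$ less than the correct one. In version B the unpenalised law is $P_0$.

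At any profile, the provisional payoff law is within $C(\gamma+\varepsilon)$ of $P_0$ in total variation. Penalising does not increase the distance between two laws. By the choice of $q$, every profile with a penalised agent thus has value at most $\Phi(P_0)-c$, once $\gamma$ and $\varepsilon$ are small. This covers all signalling profiles, and the wrong decisions of version B. ∎

## Appendix B: Calculation of Divergences

**Proof of Lemma 3.1.** We begin with one coordinate. For $|\xi|,|\zeta|<1$ and $|s|\le\frac12$, let $\iota(s,\xi,\zeta)$ be the mutual information of the law on $\{\pm1\}^2$ proportional to
$$(1+\xi y)(1+\zeta y')(1+syy').\tag{3}$$
We claim that, for an absolute constant $C'$,
$$\iota(s,0,0)-\iota(s,\xi,\zeta)\le C's^2(\xi^2+\zeta^2).\tag{4}$$
On a neighbourhood of $[-\frac12,\frac12]^3$, the function $\iota$ is smooth and nonnegative, and it vanishes at $s=0$. Hence $\iota=s^2h$ with $h$ smooth. Flipping both signs shows that $h(s,\xi,\zeta)=h(s,-\xi,-\zeta)$. So the gradient of $h$ in $(\xi,\zeta)$ vanishes at $(0,0)$, and Taylor's theorem gives (4) for $|\xi|,|\zeta|\le\frac12$. Otherwise $\xi^2+\zeta^2>\frac14$, and (4) follows from $\iota(s,0,0)=\mathrm{KL}(\mu_s\|\mu_0)\le s^2$.

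Now let $(Y,Y')\sim\nu$, and condition on $B_t=(Y_{<t},Y'_{>t})$. The conditional law of $(Y_t,Y'_t)$ is proportional to
$$\Big[\sum_{y_{>t}}f(y)\prod_{l>t}\mu_{s_l}(y_l,y'_l)\Big]\Big[\sum_{y'_{<t}}g(y')\prod_{l<t}\mu_{s_l}(y_l,y'_l)\Big]\,\mu_{s_t}(y_t,y'_t).$$
Given $B_t$, the first bracket depends only on $y_t$ and the second only on $y_t'$. So this law has the form (3), with parameters $\xi_t,\zeta_t$ that depend on $B_t$. By the chain rule,
$$I(\nu)=\sum_tI(Y_t;Y'\mid Y_{<t})\ge\sum_tI(Y_t;Y'_t\mid B_t)=\sum_t\mathbb E\,\iota(s_t,\xi_t,\zeta_t).$$
Since $I(\mu_s)=\sum_t\iota(s_t,0,0)$, inequality (4) yields
$$I(\mu_s)-I(\nu)\le C'\kappa^2\sum_t\mathbb E(\xi_t^2+\zeta_t^2).\tag{5}$$

It remains to bound the last sum. Write $\mu=\mu_s$. The chain rule and the convexity of relative entropy give
$$\mathrm{KL}(\nu\|\mu)\ge\sum_t\mathbb E\,\mathrm{KL}\big(\nu_{Y_t\mid Y_{<t},Y'}\,\big\|\,\mu_{Y_t\mid Y'_t}\big)\ge\sum_t\mathbb E\,\mathrm{KL}\big(\nu_{Y_t\mid B_t,Y'_t}\,\big\|\,\mu_{Y_t\mid Y'_t}\big).$$
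The means of the two laws in the $t$-th term on the right differ by
$$\left|\frac{\xi_t+s_tY'_t}{1+\xi_ts_tY'_t}-s_tY'_t\right|=\frac{|\xi_t|(1-s_t^2)}{1+\xi_ts_tY'_t}\ge\frac{|\xi_t|}2 .$$
Pinsker's inequality gives $\sum_t\mathbb E\xi_t^2\le8\,\mathrm{KL}(\nu\|\mu)$. Exchanging the two strings and reversing the order of the coordinates gives the same bound for $\sum_t\mathbb E\zeta_t^2$. Substituting in (5) proves the lemma. ∎

**Proof of Lemma 4.7.** Let $\omega$ collect the agents' random seeds, the round types, the payoff vectors of ordinary rounds, and one penalty coin for each agent and round. Its law does not depend on $\theta$. We condition on $\omega$, and average the resulting bounds at the end. Only the signs $Z,Y,Y'$ remain random.

In each version we bound the divergence from a reference law that does not depend on $\theta$. Pinsker's inequality and the triangle inequality then bound $\tau$.

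In version C, all actions are functions of earlier signs, and these functions do not depend on $\theta$. By the chain rule, the law of all the signs has divergence at most $\varepsilon^2T$ from their law when $\varepsilon=0$. This settles version C. The rest of the proof concerns versions A and B.

*Step 1: factorisation.* Regard $*$ as a node whose children are agents 1 and 2. Let $Z$ be the string of signs from all rounds of leaf type. For a node with children $k,k'$, let $Y^k$ and $Y^{k'}$ be the strings of signs $Y$ and $Y'$ from the rounds of that node's type. The node $*$ and the isolated agents have empty strings.

By induction on time, the action of agent $k$ in round $t$ is a function of the entries of $Z$ and $Y^k$ before round $t$. In version A this holds because its payoff is determined by these strings and its own action. The functions do not depend on $\theta$. In version B, agents 1 and 2 receive nothing that depends on $Y^1$ or $Y^2$. So $b_2$ is a function of $Z$, and the action of agent 1 is a function of $Z$ and $\theta$. No other agent's function involves $\theta$.

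The joint probability of all the signs is a product of conditional probabilities, one for each non-ordinary round. A round $t$ of leaf type $j$ contributes $(1+s_tz_t)/2$, and a round of any other type $j$ contributes $\mu_{s_t}(y_t,y'_t)$. Here $s_t=\kappa\sigma_{j,t}$ for an agent, and $s_t=\theta\varepsilon$ for $j=*$. To *mute* $j$ means to set $s_t=0$ in the rounds of type $j$, leaving all action functions unchanged. The result is again a probability law.

Multiply the factors whose types lie in the subtree of $j$, and sum over the strings of the proper descendants of $j$. Call the result $f_j(y^j,z)$. Let $f_j^0(z)$ be the same quantity with $j$ muted, which does not depend on $y^j$. Both are positive. If $j$ has children $k,k'$, then
$$f_j=\sum_{y,y'}\mu_s(y,y')f_k(y,z)f_{k'}(y',z),\qquad f_j^0=\sum_{y,y'}\mu_0(y,y')f_k(y,z)f_{k'}(y',z),\tag{6}$$
where the vector $s=s(y^j,z)$ is indexed by the rounds of type $j$. Define
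$$\mathcal I_j=\mathbb E\log\frac{f_j(Y^j,Z)}{f_j^0(Z)},$$
with the expectation taken in $G_\theta$. For a leaf, conditioning on the past in each round gives
$$\mathcal I_j=\sum_{t\text{ of type }j}\mathbb E\log(1+s_tZ_t)\le\kappa^2\,\mathbb E\sum_t\sigma_{j,t}.\tag{7}$$

*Step 2: contraction across one level.* Let $j$ have children $k,k'$. The strings of the proper descendants of $j$ occur in no factor outside its subtree. So the conditional law of $(Y^k,Y^{k'})$ given $(Y^j,Z)$ is
$$\nu=\mu_sf_kf_{k'}/f_j .$$
This has the form required by Lemma 3.1. We compare it with the product law $\nu^0=\mu_0f_kf_{k'}/f_j^0$.

First,
$$\mathbb E\,\mathrm{KL}(\nu\|\mu_s)=\mathbb E\log\frac{f_kf_{k'}}{f_j}=\mathcal I_k+\mathcal I_{k'}+\mathbb E\log\frac{f_k^0f_{k'}^0}{f_j}.$$
By (6), muting both $k$ and $k'$ replaces $f_j$ with $f_k^0f_{k'}^0$, and it changes no factor outside the subtree of $j$. Hence $\mathbb E[f_k^0f_{k'}^0/f_j]$ is the total mass of the muted law, which is 1. Jensen's inequality gives
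$$\mathbb E\,\mathrm{KL}(\nu\|\mu_s)\le\mathcal I_k+\mathcal I_{k'}.\tag{8}$$

Second, $\nu/\nu^0=(\mu_s/\mu_0)(f_j^0/f_j)$. Taking logarithms and expectations,
$$\mathcal I_j+\mathbb E\,\mathrm{KL}(\nu\|\nu^0)=\sum_{t\text{ of type }j}\mathbb E\log\big(1+s_tY_t^kY_t^{k'}\big)=\mathbb E\,I(\mu_s).\tag{9}$$
The last equality is valid despite the feedback. Given everything before round $t$, the number $s_t$ is fixed and the new pair has law $\mu_{s_t}$. So the $t$-th term equals $\mathbb E\,\iota(s_t,0,0)$.

Subtract $\mathbb E\,I(\nu)$ from (9), and apply (1), Lemma 3.1 and (8) in turn. This gives
$$\mathcal I_j+\mathbb E\,\mathrm{KL}(\nu_1\|\nu_1^0)\le\mathbb E\big[I(\mu_s)-I(\nu)\big]\le C_0\kappa_j^2\,(\mathcal I_k+\mathcal I_{k'}),\tag{10}$$
where $\kappa_j=\kappa$ for an agent and $\kappa_*=\varepsilon$.

*Step 3: iteration.* Apply (10) at the $d-1$ upper levels of both trees, dropping the nonnegative second term on the left, and apply (7) at the leaves. Then average over $\omega$. By Lemma 4.6, the expected number of signals is at most $CR$. Hence, on average over $\omega$,
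$$\mathcal I_1,\ \mathcal I_2\le C_0^{d-1}\kappa^{2d}\,\mathbb E\sum_{j,t}\sigma_{j,t}\le CR/K.$$

In version B, the law of $Z$ is the product of $f_1$, $f_2$ and the factors of the isolated agents. So $\mathcal I_1$ is its divergence from the law of $Z$ with agent 1 muted, which does not depend on $\theta$. The decisions are functions of $(\omega,Z)$. Hence $\tau^2\le CR/K$.

In version A, apply (10) once more, with $j=*$. By the chain rule, its left side is the divergence of the law of $(Z,Y^1)$ from the corresponding law with $\varepsilon=0$. The decisions are functions of $(\omega,Z,Y^1)$. Hence $\tau^2\le C\varepsilon^2R/K$. ∎
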